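# Stacking interventions on calibrated risk scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk scores are usually validated by calibration: among the people given a score $\rho$, a fraction $\rho$ should have the outcome. In a scheme of stacked interventions, experts act on a succession of refitted scores, and exact scores bring every person's risk close to an acceptable level. We ask what the scheme can do when its scores are only calibrated.

For deterministic, well-intentioned interventions on one modifiable coordinate, we prove a dichotomy. Either one explicit potential never increases, and every assignment of risks with no greater potential can be approached, or every assignment of risks whatsoever can be approached. For a logistic outcome model the potential is the mean Kullback–Leibler divergence between acceptable and true risk.

If everyone must be scored in every epoch, the only further constraint on the limit, for a population whose mean risk is initially acceptable, is that its mean risk is acceptable. All scores can therefore converge to the acceptable level while the true risks of a chosen minority converge to a value near one. We also quantify the cost of using few scores, and show that scores which refine their predecessors limit the harm.

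## 1 Introduction

A risk score estimates the probability of an outcome $Y\in\{0,1\}$ from covariates, and is often passed to experts who try to prevent that outcome. Liley (2021) proposed *stacking* such scores. In each epoch a new score is fitted to outcomes under the existing interventions, and experts act on all the scores in turn. The experts are assumed to be *well-intentioned*: they lower a person's risk if the score exceeds an acceptable value $\rho_{eq}$, and allow it to rise if the score is below that value. Under suitable conditions, each person's risk then converges or almost converges to $\rho_{eq}$.

Those results assume an oracle score, equal to each person's true risk, or a score which on average lies on the correct side of $\rho_{eq}$ for each person. Neither property can readily be checked. What can be checked is calibration. A calibrated score is also a true outcome probability, so it respects the requirement in Liley (2021) that experts should never be misinformed. This leads to our question:

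> If every score in the stack is calibrated and every intervention is well-intentioned, which assignments of true risk to individuals can result?

The answer is governed by a single number, which we call the potential of the population. If no calibrated score can raise the potential, then it is the only obstruction. High-risk and low-risk groups can be exchanged, and excess risk can be concentrated on people chosen in advance. If some calibrated score can raise the potential, then there is no obstruction at all.

The mechanism is simple. Pool some high-risk people with some low-risk people so that their mean risk is just below $\rho_{eq}$. Their honest score is then slightly reassuring, and all their risks rise slightly. The movement is of first order in the deviation of the score, while the change in potential is of smaller order. By changing the pool at every epoch, we can move the population a long way at almost no cost.

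We review related work (section 2), set out the model (section 3) and state the two main theorems (section 4). We then consider short stacks and nested scores (section 5), and specialise to logistic models (section 6). Proofs are in the Supplementary Materials.

## 2 Related work

Stacking develops the 'successive adjuvancy' of Liley et al. (2021). It is related to performative prediction (Perdomo et al., 2020), in particular with a persistent state (Brown et al., 2022). Perdomo (2025) shows that calibration is achievable under performative feedback but need not make predictions desirable. Our concern is instead the set of populations that accumulated responses to calibrated predictions can produce.

In the hierarchy of Van Calster et al. (2016), an oracle is *strongly* calibrated and our scores are *moderately* calibrated. Those authors regard the first as unrealistic, and show that the second suffices for a single threshold decision to be non-harmful on average. Our results describe what remains of such protection for individuals when decisions are stacked. Influencing an agent by pooling cases under a truthful signal is the idea of Bayesian persuasion (Kamenica and Gentzkow, 2011). Potentials which decrease under groupwise corrections are familiar from multicalibration (Hébert-Johnson et al., 2018).

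The closest mathematical work concerns products of conditional expectations. Komisarski (2017) showed that on an atomless space these can approximate any variable which is smaller in convex order. Fritz and Rivera (2025) showed that they can approximate measure-preserving automorphisms; see also Lan et al. (2019). In that work a variable is *replaced* by its conditional mean, so every convex functional decreases. In stacking, the variable is *displaced* by a nonlinear response to a conditional mean, and we find that at most one constraint survives.

We borrow the idea of moving far by many nearly lossless steps from work on products of projections (Aharonov and Vardi, 1980; Paszkiewicz, 2012). The form of our main theorem parallels the entropy principle of Lieb and Yngvason (1999). The only results we quote in proofs are standard ones.

## 3 Setup

### 3.1 Population and timing

We identify individuals with their baseline covariates, which form an atomless probability space $(\Omega,\mathbb P)$. Each individual has fixed characteristics $z$ in a compact metric space $Z$, and a modifiable coordinate $x\in\mathbb R$, such as a linear predictor. Their true risk is $f(z,x)$. An expert who is shown the score $\rho$ changes $x$ to $g(\rho,z,x)$. We usually suppress $z$, and write $r(x)=f(x)-\rho_{eq}$.

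A *profile* is a measurable function $X:\Omega\to\mathbb R$. We write $X_0$ for the initial profile and $X_e$ for the profile after the first $e$ interventions. The outcome $Y_e$ is Bernoulli with mean $f(X_e)$. The distance between profiles is the mean absolute difference in true risk,
$$d(X,X')=\mathbb E|f(X)-f(X')|.$$
A profile is *balanced* if $\mathbb E f(X)=\rho_{eq}$. It is balanced on a set $S$ if $\int_S r(X)\,d\mathbb P=0$.

### 3.2 Scores and algorithm

A *rule* consists of a $\sigma$-field $\mathcal F$ on $\Omega$, representing the information used, and a set $A\in\mathcal F$ of people whose scores are released. At epoch $e$ it acts by
$$\rho_e=\mathbb E[f(X_e)\mid\mathcal F],\qquad 
X_{e+1}=\begin{cases}g(\rho_e,X_e)&\text{on }A,\\ X_e&\text{off }A.\end{cases}$$
Thus $\mathbb P(Y_e=1\mid\rho_e)=\rho_e$ on $A$, and every calibrated score arises in this way. A *stack* is a sequence of rules. It is *universal* if always $A=\Omega$.

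The oracle algorithm of Liley (2021) is the universal stack in which $\mathcal F$ contains all measurable sets. At the other extreme, to *score a pool* $A$ is to give every member of $A$ the mean risk of $A$, leaving everyone else unscored.

We say that $X'$ is *attainable* from $X$, and write $X\rightsquigarrow X'$, if finite stacks started at $X$ end arbitrarily close to $X'$. We say that $X'$ is a *limit* if some infinite universal stack started at $X_0$ has $d(X_e,X')\to0$.

## 4 Attainable outcomes

We make three assumptions throughout.

**Assumption 1 (Monotone risk).** The function $f:Z\times\mathbb R\to(0,1)$ is continuous and strictly increasing in $x$, with $f(z,0)=\rho_{eq}$.

**Assumption 2 (Well-intentioned interventions).** The function $g:[0,1]\times Z\times\mathbb R\to\mathbb R$ is continuous, and $x-g(\rho,z,x)$ has the same sign as $\rho-\rho_{eq}$. In particular, $g(\rho_{eq},z,x)=x$.

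**Assumption 3 (Scale of the modifiable coordinate).** For some function $\phi$,
$$\frac{x-g(\rho,z,x)}{\phi(\rho)}\to1\quad\text{as }\rho\to\rho_{eq},$$
uniformly on compact sets of $(z,x)$.

The last assumption says that $x$ is measured in units of weak intervention. It holds whenever $g=x-\phi(\rho)$. It also holds for continuously differentiable $g$ with $v=-\partial_\rho g(\rho_{eq},z,x)>0$, after replacing $x$ by $\int_0^x dt/v(z,t)$, provided this maps onto $\mathbb R$. People may differ in their responsiveness, since $f$ depends on $z$.

The *potential* of a profile is
$$V(X)=\mathbb E\,\psi(X),\qquad \psi(x)=\int_0^x r(t)\,dt .$$
The function $\psi$ is convex, vanishes only at $0$, and tends to infinity in both directions. We call the system *dissipative* if scoring a pool never increases the potential of a bounded profile.

### 4.1 Selective scoring

We first allow scores to be withheld, as when practitioners receive only a list of flagged patients.

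**Theorem 1.** *Let $X_0$ be bounded, with $V(X_0)>0$.*

*(a) If the system is dissipative, a profile $X^*$ is attainable from $X_0$ if and only if $V(X^*)\le V(X_0)$.*

*(b) If the system is not dissipative, every profile is attainable from $X_0$.*

The target $X^*$ specifies who receives which risk, and need bear no relation to $X_0$. In case (b), it may give everyone the largest or smallest risks that $f$ allows.

### 4.2 Universal scoring

We now require everyone to be scored in every epoch, and ask for exact limits. We assume that the scheme works when its scores are exact.

**Assumption 4 (Convergence under the oracle).** The iterates of $x\mapsto g(f(z,x),z,x)$ converge to $0$, uniformly on compact sets of $(z,x)$.

**Theorem 2.** *Suppose that Assumption 4 also holds, and let $X_0$ be bounded. Every limit is balanced, and along any convergent universal stack $\mathbb E|\rho_e-\rho_{eq}|\to0$. Furthermore:*

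*(a) If the system is dissipative, there is a number $W\le V(X_0)$ such that every limit has potential at most $W$, and every balanced profile of potential less than $W$ is a limit. If $X_0$ is balanced, then $W=V(X_0)$.*

*(b) If the system is not dissipative, and $X_0$ takes both signs with positive probability, then every balanced profile is a limit.*

Each of these stacks looks successful to someone monitoring it. All its scores are calibrated, they converge to $\rho_{eq}$, and so does the incidence of the outcome.

## 5 Robustness

The stacks constructed for these theorems are long, and each score disregards its predecessors. We examine both features.

### 5.1 Number of scores

Consider the logistic model
$$\operatorname{logit}f(x)=\operatorname{logit}\rho_{eq}+x,\qquad g(\rho,x)=x-\phi(\rho).\tag{1}$$

**Theorem 3.** *In model (1), let $\phi(\rho)=a(\rho-\rho_{eq})$ with $0<a<8$, and let $X_0$ be bounded. Every stack of $n$ rules satisfies*
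$$V(X_0)-V(X_n)\ge\frac{8-a}{8an}\,\mathbb E(X_n-X_0)^2 .$$
*The order $1/n$ cannot be improved. If $X'\ge X_0$ is bounded, $X'X_0\ge0$ and $V(X')=V(X_0)$, there are stacks of $n$ rules for which both $\mathbb E(X_n-X')^2$ and $V(X_0)-V(X_n)$ are $O(1/n)$.*

The lower bound is an analogue of the dissipation inequality of Salamon and Berry (1983).

### 5.2 Nested scores

Suppose that each score is calibrated conditionally on all earlier scores, so that the information used increases with $e$.

**Theorem 4.** *Let $f$ be $M$-Lipschitz in $x$, let $g=x-\phi(\rho)$ with $|\phi(\rho)|\le|\rho-\rho_{eq}|/M$, and let $|X_0|\le L$. Consider a universal stack with finite $\sigma$-fields $\mathcal F_0\subseteq\mathcal F_1\subseteq\cdots$ generating $\mathcal F_\infty$. Then $|X_e|\le2L$ for all $e$, and $X_e\to X_0-c$ almost surely, where $c$ is the $\mathcal F_\infty$-measurable solution of*
$$\mathbb E[f(X_0-c)\mid\mathcal F_\infty]=\rho_{eq}.$$

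The limit now depends only on the information eventually used. If that information determines the baseline covariates, every true risk converges to $\rho_{eq}$.

## 6 Applications

In model (1), the potential and the dichotomy have explicit forms. Write
$$K(p)=\rho_{eq}\log\frac{\rho_{eq}}p+(1-\rho_{eq})\log\frac{1-\rho_{eq}}{1-p}.$$

**Corollary 1.** *In model (1), $V(X)=\mathbb E K(f(X))$. The system is dissipative if and only if acting on an oracle score never increases an individual's value of $K$. In that case the incidences $\mathbb Ef(X^*)$ of attainable profiles form exactly the interval $\{p:K(p)\le V(X_0)\}$.*

**A moderate response.** Take $\rho_{eq}=0.2$ and $\phi(\rho)=a(\rho-\rho_{eq})$ with $0<a\le4$. The oracle never overshoots, so the system is dissipative and Assumption 4 holds. Let half the population have risk $0.1$ and half have risk $0.3$, so that $V(X_0)\approx0.0351$.

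- The profile giving risk $0.9$ to any chosen $2\%$ of people, and risk $13/70$ to the rest, is balanced with potential about $0.0279$. It is therefore a limit of a universal stack.
- So is the profile which moves the low-risk half to $0.29$ and the high-risk half to $0.11$, whose potential is about $0.0277$.
- With selective scoring, everyone can be brought near $0.31$, above the worst initial risk, since $K(0.31)\approx0.0307$. Everyone can equally be brought near $0.11$, far below the oracle's result, since $K(0.11)\approx0.0343$.

By Theorem 3, any rule which moves the population strictly lowers its potential. The limits in this example are thus precisely $X_0$ and the balanced profiles with $V<V(X_0)$.

**An overshooting response.** The deterministic example in the supplement of Liley (2021) is model (1) with $\phi$ proportional to $(\rho-\rho_{eq})^{1/3}$. Here $\phi(f(x))/x\to\infty$ as $x\to0$, so an oracle step increases $K$ for small $x\neq0$. By Theorem 1(b), every profile is attainable.

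**An asymmetric response.** Take $\rho_{eq}=1/2$, and let $\phi$ be linear on each side of $\rho_{eq}$, with slope in $(0,4]$ below and slope greater than $8$ above. Under the oracle, positive values of $x$ decrease and negative values rise to $0$ without crossing it, so Assumption 4 holds. However, a small positive $x$ is sent to a negative value of larger magnitude, so the system is not dissipative. Exact scores achieve perfect equity here, while by Theorem 2(b) calibrated scores can produce any balanced profile from a population with risks on both sides of $1/2$.

## 7 Discussion

Calibration provides at most one guarantee about the risks that stacking can attain, namely that the potential does not rise. This bounds the number of people who can be badly harmed, but does not protect any particular person. Requiring calibration within each of finitely many strata only reproduces the situation inside each stratum. Theorem 4 suggests a practical safeguard: use the old scores as predictors when fitting the new one, and check calibration conditionally on them.

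Our constructions use knowledge of $f$ and $g$, and mostly release scores close to $\rho_{eq}$. They delimit what calibration can certify, and do not predict how a typical fitting procedure behaves. We have assumed an atomless population and deterministic interventions along one coordinate. We have not treated random interventions or interventions which change $z$, and we have no general formula for $W$ when $X_0$ is unbalanced.

# Supplementary Materials

## S1 Proofs

Integrals over sets are with respect to $\mathbb P$, and we ignore null sets.

### S1.1 Preliminary facts

**Continuity.** By Assumption 1, convergence in $d$ is equivalent to convergence of profiles in probability. Conditional expectation is continuous on $L^1$ and $g$ is continuous, so each rule is a $d$-continuous map on profiles. Hence $\rightsquigarrow$ is transitive. Rules preserve boundedness, and the set of profiles attainable from a given one is closed. By Fatou's lemma, $V$ is lower semicontinuous.

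**Pools suffice.** Apply a rule to a bounded profile, obtaining a score $\rho$ on a set $A$. Divide $A$ into the sets $A\cap\{k/m\le\rho<(k+1)/m\}$. These lie in $\mathcal F$, so the mean risk of each is within $1/m$ of its members' scores. Scoring these disjoint pools in turn therefore reproduces the effect of the rule, up to an error tending uniformly to $0$ as $m\to\infty$.

It follows that anything attainable from a bounded profile is attainable using pools alone. It also follows that in a dissipative system no rule increases the potential of a bounded profile.

**Shares.** We use the following form of the convexity theorem of Lyapunov (1940). Given finitely many integrable functions on a set $A$, and nonnegative $\theta_1,\dots,\theta_k$ summing to $1$, there is a partition of $A$ whose $i$th part carries the fraction $\theta_i$ of the integral of each function. We call that part a *$\theta_i$-share* of $A$ for those functions.

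### S1.2 Theorem 1 (selective scoring)

We first show that potential can be passed without loss between people on opposite sides of $\rho_{eq}$.

**Lemma 1.** *Let $X,X'$ be bounded, with $XX'\ge0$ and $V(X)=V(X')$. If $X\le X'$ or $X\ge X'$, then $X\rightsquigarrow X'$.*

*Proof.* We treat $X\le X'$, the other case being symmetric. Let $|X|,|X'|\le L$. Call $\{X<0\}$ the donors and $\{X\ge0\}$ the receivers. Donors have $X\le X'\le0$ and receivers have $0\le X\le X'$, so $X'-X\le L$. Let $\omega$ be a modulus of continuity of $f$ in $x$ on $Z\times[-L,L]$.

Fix $\epsilon\in(0,1/2)$. By Assumptions 1–3, we may choose $\rho\in[\rho_{eq}-\epsilon,\rho_{eq})$ so that $\delta=-\phi(\rho)$ satisfies
$$\max_z f(z,-\epsilon)<\rho,\qquad 0<\delta\le\epsilon/2,\qquad |g(\rho,x)-x-\delta|\le\epsilon\delta\quad(|x|\le L).\tag{2}$$

Let $U$ be the current profile, initially $X$. Call a person *active* if $U<X'-\epsilon$. Active donors have $U<-\epsilon$, and so have risk below $\rho$. Active receivers have risk at least $\rho_{eq}>\rho$.

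If both active sets have positive measure, the integrals of $f(U)-\rho$ over them have opposite signs. Take the whole set whose integral is smaller in absolute value, together with a subset of the other which cancels it. This gives a pool $A$ of mean risk exactly $\rho$. Score it, and repeat until one of the active sets is null.

Each member of a pool advances by between $\delta/2$ and $2\delta\le\epsilon$. So $X\le U\le X'$ throughout, and nobody advances more than $2L/\delta$ times. Each step advances all active donors or all active receivers, and the active sets only shrink. The process therefore stops within $4L/\delta$ steps. Moreover, the sum of $\delta\,\mathbb P(A)$ over all steps is at most $2L$.

On a pool, (2) and $|r|\le1$ give
$$\big|\psi(g(\rho,U))-\psi(U)-\delta\,r(U)\big|\le\delta\big(\epsilon+2\omega(\epsilon)\big).$$
Also $|\int_A r(U)|=|\rho-\rho_{eq}|\,\mathbb P(A)\le\epsilon\,\mathbb P(A)$. Summing over steps, the final profile satisfies
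$$|V(U)-V(X')|=|V(U)-V(X)|\le\tau:=4L\big(\epsilon+\omega(\epsilon)\big).\tag{3}$$

The difference $\psi(X')-\psi(U)$ is nonpositive on donors and nonnegative on receivers. On one of these two sets $|X'-U|\le\epsilon$, so the integral of the difference over that set is at most $\epsilon$ in absolute value. By (3), its integral over the other set is at most $\tau+\epsilon$ in absolute value. Hence
$$\mathbb E|\psi(X')-\psi(U)|\le\tau+2\epsilon .\tag{4}$$
Since $U$ and $X'$ lie on the same side of $0$, convexity gives
$$|\psi(X')-\psi(U)|\ge\min\{\psi(h),\psi(-h)\},\qquad h=|X'-U|.\tag{5}$$
Thus $U\to X'$ in probability as $\epsilon\to0$. ∎

**Lemma 2.** *If $X$ is bounded, $V(X)>0$ and $V(X^*)\le V(X)$, then $X\rightsquigarrow X^*$.*

*Proof.* Truncating $X^*$ at $\pm m$ and multiplying by $1-1/m$ gives bounded profiles which converge to $X^*$. By convexity their potentials are less than $V(X)$. So we may assume that $X^*$ is bounded and $V(X^*)<V(X)$.

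We may also assume that $\{X\le0\}$ and $\{X\ge0\}$ both have positive measure. Suppose, for example, that $X>0$ everywhere. Choose a set $B$ with $0<\mathbb P(B)<1$ and $\int_{B^c}\psi(X)>V(X^*)$, and repeatedly give oracle scores to $B$ alone. If a set of positive measure ever reaches $(-\infty,0]$, stop. Otherwise each value on $B$ decreases to a nonnegative fixed point of $x\mapsto g(f(x),x)$, which must be $0$, so $X1_{B^c}$ is attainable. In either case we attain a bounded profile of the required kind, with potential greater than $V(X^*)$, and we use it in place of $X$.

Fix $\epsilon\in(0,1/2)$. Choose sets of positive measure as follows:

- $B_1\subseteq\{X\le0\}$, with $\mathbb P(B_1)<\mathbb P(X\ge0)$;
- $B_2\subseteq\{X\ge0\}\setminus B_1$, with $\mathbb P(B_2)\le\epsilon$;
- $B_3$ disjoint from $B_2$, with $\mathbb P(B_3)\le\epsilon$.

Let $\tilde X$ equal $0$ on $B_2\cup B_3$ and $X^*$ elsewhere. Define
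$$\begin{aligned}
X^{(1)}&=\min(X,0)-c_11_{B_1},& X^{(2)}&=c_21_{B_2},\\
X^{(3)}&=\min(\tilde X,0)-c_31_{B_3},& X^{(4)}&=\tilde X-c_41_{B_3},
\end{aligned}$$
with constants $c_i\ge0$ chosen so that each profile has potential $V(X)$. These exist because each potential is at most $V(X)$ at $c_i=0$, and increases continuously to infinity with $c_i$. Since $V(\tilde X)\ge V(\min(\tilde X,0))$, we have $c_4\le c_3$. Therefore
$$X\ge X^{(1)}\le X^{(2)}\ge X^{(3)}\le X^{(4)},$$
and consecutive profiles have nonnegative product. Four applications of Lemma 1 give $X\rightsquigarrow X^{(4)}$. Finally $d(X^{(4)},X^*)\le2\epsilon$, and $\epsilon$ was arbitrary. ∎

*Proof of Theorem 1.* In (a), sufficiency is Lemma 2. Necessity holds because no rule increases $V$ and $V$ is lower semicontinuous.

In (b), there are a bounded profile $X^\circ$ and a pool $A$, with score $\rho^\circ$, whose scoring raises the potential by some $\Delta>0$. Put $w=\int_A\psi(X^\circ)$. Then $w>0$, since otherwise the score would be $\rho_{eq}$ and nobody would move.

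Let $X$ be any bounded profile with potential $v>0$, and put $\theta=\min(1/2,v/w)$. Let $A'$ be a $\theta$-share of $A$ for the functions
$$1,\quad f(X^\circ),\quad\psi(X^\circ),\quad\psi(g(\rho^\circ,X^\circ)).$$
Consider the profile equal to $X^\circ$ on $A'$ and constant elsewhere, with the constant chosen to make its potential $v$. By Lemma 2 it is attainable from $X$. In this profile the pool $A'$ has score $\rho^\circ$, and scoring it raises the potential to $v+\theta\Delta$.

The gain $\theta\Delta$ is nondecreasing in $v$. By repetition, we attain from $X_0$ bounded profiles of arbitrarily large potential. Lemma 2 then gives every bounded profile, and these are dense. ∎

### S1.3 Theorem 2 (universal scoring)

Two operations let us score people without disturbing the construction. To *park* a set on which the profile is balanced, we give it its mean risk $\rho_{eq}$, so that it does not move. To *drain* a set, we give it oracle scores, so that by Assumption 4 its values converge uniformly to $0$. Disjoint sets may be pooled, parked and drained simultaneously by a single universal rule.

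**Lemma 3.** *Let $X$ be bounded, let $X$ and $X'$ be balanced, and suppose $X\rightsquigarrow X'$. For every $\epsilon>0$, some finite universal stack started at $X$ ends within $\epsilon$ of $X'$, and stays within $d(X,X')+\epsilon$ of $X'$ throughout.*

*Proof.* Choose pools $A_1,\dots,A_k$ which, scored in turn, take $U_0=X$ through profiles $U_1,\dots,U_k$ with $d(U_k,X')<\epsilon/4$. Let $\bar\rho_j$ be the score of $A_j$. We replay this stack on one small batch of people at a time.

Partition $\Omega$ into a $1/N$-share $R$, the reservoir, and $N^2-N$ batches which are $1/N^2$-shares, for the functions
$$1,\quad r(X),\quad r(X'),\quad 1_{A_j},\quad 1_{A_j}f(U_{j-1})\qquad(1\le j\le k).$$
Both $X$ and $X'$ are balanced on every batch $C$, and the mean of $f(U_{j-1})$ over $A_j\cap C$ is $\bar\rho_j$. Below, $o(1)$ refers to $N\to\infty$ with the pools $A_j$ fixed, and is uniform over batches and individuals.

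All batches are parked until their turn. Before the turn of a batch $C$, drain $R$ until its values are at most $1/N$ in magnitude. Then, for $j=1,\dots,k$, score $A_j\cap C$ as one pool and $(C\setminus A_j)\cup R$ as another.

We claim that after step $j$ the profile is $U_j+o(1)$ on $C$ and $o(1)$ on $R$. This holds for $j=0$. If it holds for $j-1$, the first pool has score $\bar\rho_j+o(1)$. The second has score $\rho_{eq}+o(1)$, because $\mathbb P(C)/\mathbb P(R)=1/N$. The claim for $j$ follows from the uniform continuity of $g$ on compact sets and the identity $g(\rho_{eq},x)=x$.

Let $\tilde U$ be the profile on $C$ after step $k$, and put $I_C=\int_C|r(\tilde U)-r(X')|$. As $X'$ is balanced on $C$, we have $|\int_Cr(\tilde U)|\le I_C$. Choose $D\subseteq C$, on which $r(\tilde U)$ has constant sign, such that $\int_Dr(\tilde U)=\int_Cr(\tilde U)$. From now on, park $C\setminus D$ and drain $D$. End the turn of $C$ once the values on $D$ will remain at most $1/N$ in magnitude.

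Thereafter $C$ contributes to the distance from $X'$ at most
$$I_C+\int_D|r(\tilde U)|+o(1)\,\mathbb P(C)\le2I_C+o(1)\,\mathbb P(C).$$
Since $\sum_CI_C\le\epsilon/4+o(1)$, finished batches contribute at most $\epsilon/2+o(1)$ in total. The reservoir and the current batch contribute at most $1/N+1/N^2$. Waiting batches contribute at most $d(X,X')$, and at the end there are none. Taking $N$ large completes the proof. ∎

*Proof of Theorem 2.* **Limits are balanced.** Suppose that $X_e$ converges in probability. Then $(X_e)$ is tight and $X_{e+1}-X_e\to0$ in probability. By Assumption 2 and compactness, $|x-g(\rho,x)|$ is bounded away from zero when $|x|\le L$ and $|\rho-\rho_{eq}|\ge\epsilon$. So $\rho_e\to\rho_{eq}$ in probability, and hence in $L^1$. As $\mathbb Ef(X_e)=\mathbb E\rho_e$, the limit is balanced.

**Restoring exact balance.** Suppose that bounded profiles $U_m$ converge to a balanced profile $X'$ with $V(X')>0$. Then $\mathbb Er(U_m)\to0$, while the means of the positive and negative parts of $r(U_m)$ have a common positive limit. Removing a vanishing share of $\{U_m>0\}$ or of $\{U_m<0\}$, for the functions $1$ and $r(U_m)$, leaves a set $S_m$ on which $U_m$ is balanced. Since $U_m1_{S_m}\to X'$, lower semicontinuity gives
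$$\mathbb P(S_m)\to1,\qquad\liminf_m V(U_m1_{S_m})\ge V(X').\tag{6}$$

**One stage.** Fix a balanced target $X^*$. In the dissipative case suppose $V(X^*)<\infty$ and put $v=V(X^*)$. Otherwise put $v=0$. Call a pair $(X,S)$ *ready* if $X$ is bounded and balanced on $S$, and $V(X1_S)>v$.

We claim that from a ready pair $(X,S)$, for any $\epsilon\in(0,1)$, a finite universal stack leads to a ready pair $(X'',S'')$ with
$$d(X'',X^*)\le\epsilon,\qquad\mathbb P(S'')\ge1-\epsilon,$$
while staying within $d(X,X^*)+\mathbb P(S^c)+\epsilon$ of $X^*$.

Put $U=X1_S$, which is balanced, and $\theta=\epsilon/4$. Let $H$ be a $\theta$-share of $\Omega$ for $1$, $r(U)$, $r(X^*)$, $\psi(U)$ and, in the dissipative case, $\psi(X^*)$. Let $X'$ equal $U$ on $H$ and $X^*$ elsewhere. Then $X'$ is balanced and $d(X',X^*)\le\theta$. In the dissipative case,
$$V(X')=\theta V(U)+(1-\theta)v\in(v,V(U)].$$
In the other case, $V(X')\ge\theta V(U)>0=v$. In both cases Theorem 1 gives $U\rightsquigarrow X'$.

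Take a stack from Lemma 3 for the pair $U,X'$. Starting from $X$, first park $S$ and drain $S^c$, and then run this stack. By continuity of its finitely many rules, a long enough draining period makes the resulting profiles as close as we wish to those obtained from $U$.

During draining, the distance to $X^*$ is at most $d(X,X^*)+\mathbb P(S^c)$. Afterwards it is at most $d(U,X^*)+2\theta$ plus an arbitrarily small error, and $d(U,X^*)\le d(X,X^*)+\mathbb P(S^c)$. The final profile can be made arbitrarily close to $X'$, and $V(X')>v$, so (6) supplies $S''$. This proves the claim.

**Conclusion.** Concatenating stages with $\epsilon=2^{-m}$, $m=1,2,\dots$, shows that $X^*$ is a limit as soon as a finite universal stack takes $X_0$ to a ready pair.

In (b), suitable shares of $\{X_0>0\}$ and $\{X_0<0\}$ form a set $S$ for which $(X_0,S)$ is ready.

In (a), let $W$ be the supremum of the potentials of all limits. Limits exist, since the oracle gives the limit $0$. Dissipativity and lower semicontinuity give $W\le V(X_0)$. If $X^*$ is balanced with $V(X^*)<W$, choose a limit $X'$ with $V(X')>V(X^*)$. By (6), following a stack which converges to $X'$ eventually gives a ready pair. Finally, a balanced $X_0$ is itself a limit, obtained by parking everyone, so in that case $W=V(X_0)$. ∎

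### S1.4 Theorem 3 (number of scores)

*Proof.* Let $s_e$ equal $\rho_e-\rho_{eq}$ on the scored set and $0$ elsewhere, so that $X_{e+1}=X_e-as_e$. Calibration gives $\mathbb E[r(X_e)s_e]=\mathbb Es_e^2$. Since $\psi''=f'\le1/4$,
$$V(X_{e+1})\le V(X_e)-(a-a^2/8)\,\mathbb Es_e^2.$$
By the Cauchy–Schwarz inequality,
$$\mathbb E(X_n-X_0)^2\le a^2n\sum_{e<n}\mathbb Es_e^2\le\frac{8an}{8-a}\big(V(X_0)-V(X_n)\big).$$

For the second statement, use the proof of Lemma 1 with $\rho=\rho_{eq}-\kappa\epsilon$. Condition (2) holds for any fixed positive $\kappa<\min\{1/(2a),\min_{[-1,0]}f'\}$, with $\delta=a\kappa\epsilon$. The number of steps is at most $4L/\delta$, which is at most $n$ for a suitable $\epsilon$ of order $1/n$. Any remaining epochs are left unscored.

Here we may take $\omega(\epsilon)=\epsilon/4$, so the bounds in (3) and (4) are $O(1/n)$. Since $\psi(\pm h)$ is at least a constant multiple of $h^2$ for $0\le h\le L$, inequality (5) gives $\mathbb E(X_n-X')^2=O(1/n)$. ∎

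### S1.5 Theorem 4 (nested scores)

*Proof.* By induction, $X_e=X_0-c_e$ with $c_0=0$ and $c_e$ measurable with respect to $\mathcal F_e$. Put $h_e(t)=\mathbb E[r(X_0-t)\mid\mathcal F_e]$. On each cell of $\mathcal F_e$ this is a strictly decreasing, $M$-Lipschitz function of $t$, with a root $t_e\in[-L,L]$. We have
$$c_{e+1}=c_e+\phi\big(\rho_{eq}+h_e(c_e)\big).$$
The increment has the sign of $t_e-c_e$, and magnitude at most $|t_e-c_e|$. So $c_{e+1}$ lies between $c_e$ and $t_e$. This gives $|c_e|\le L$ and $|X_e|\le2L$.

By martingale convergence at rational $t$ and the Lipschitz bound, almost surely $h_e$ converges locally uniformly to a continuous version $h_\infty$ of $\mathbb E[r(X_0-t)\mid\mathcal F_\infty]$. Its decrements between rationals are conditional expectations of strictly positive variables, so $h_\infty$ is strictly decreasing. Hence $t_e\to c$, the unique root of $h_\infty$.

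Fix $\epsilon>0$. Eventually $t_e\in J=[c-\epsilon,c+\epsilon]$. From then on, $c_e$ cannot leave $J$, and moves monotonically towards $J$ while outside it. If it never entered $J$, it would converge to some $t\ne c$ with $\phi(\rho_{eq}+h_\infty(t))=0$, contradicting Assumption 2. Thus $c_e\to c$. ∎

### S1.6 Corollary 1 (logistic model)

*Proof.* Integration gives
$$\psi(x)=\log(1-\rho_{eq}+\rho_{eq}e^x)-\rho_{eq}x=K(f(x)).$$
For a person with risk $p=f(x)$, acting on the score $\rho$ changes $\psi$ by
$$\psi(x-\phi(\rho))-\psi(x)=\log\big(1-p+pe^{-\phi(\rho)}\big)+\rho_{eq}\phi(\rho),$$
which is concave in $p$. By Jensen's inequality, the mean change over a pool with mean risk $\rho$ is at most the change for a person whose risk is exactly $\rho$. So the system is dissipative if no oracle step increases $K$. The converse follows by considering constant profiles.

Finally, $K$ is convex, so in the dissipative case every attainable profile satisfies $K(\mathbb Ef(X^*))\le V(X^*)\le V(X_0)$. Conversely, if $K(p)\le V(X_0)$, the constant profile with risk $p$ is attainable by Theorem 1, or trivially if $V(X_0)=0$. ∎
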